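\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Int}{\operatorname{int}}

\begin{document}

\title{Geometric Limits of Narrow Deep Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder of a data manifold is a network that is injective on it. Lei, Luo, Yau and Gu showed that every ReLU architecture fails to encode some manifold. Their argument counts linear pieces, so it says nothing once the depth may grow. We ask which widths fail at every depth.

Consider a compact smooth $m$-manifold in $\R^n$ that is diffeomorphic to a domain of $\R^m$ and has handles of index at most $k$. If $k$ is even, $k\le m-2$, $2k<n$ and $m+2\le n\le m+k$, we prove that the worst-case width needed to encode it into $\R^m$ is exactly $m+k+1$. This can be $\frac32n-O(1)$. With one neuron fewer per layer, no feedforward network with continuous monotone activations maps our example injectively even into $\R^{n-3}$. For $n=7,15,31,\dots$ we also construct hypersurfaces that need width exactly $(3n-1)/2$.

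The lower bounds use the homotopy class of the Gauss map, detected by equivariant $K$-theory and cohomology. The upper bound removes the obstruction with a single fold.
\end{abstract}

\section{Introduction}

An autoencoder compresses data lying on an $m$-dimensional manifold $\Sigma\subset\R^n$ into a latent space of smaller dimension. It loses nothing exactly when its encoder is injective on $\Sigma$. Lei, Luo, Yau and Gu \cite{LLYG} made this the definition of an encoding map. They compared the number of linear charts of $\Sigma$ with the number of linear pieces available to a ReLU network, and concluded that each fixed architecture fails on some manifold \cite[Theorems 4.12 and 4.14]{LLYG}.

A compact smooth manifold needs only finitely many linear charts, while deep networks of width two already have arbitrarily many pieces \cite{Telgarsky}. Counting pieces therefore suggests that depth can always make up for a lack of width. We show that it cannot: \emph{some manifolds must be lifted far above the input dimension before they can be compressed.}

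\paragraph*{Learning Difficulty} The Gauss map already appears in \cite[Lemma 4.13]{LLYG}, where its image is used to test for a single linear chart. Its homotopy class constrains an entire deep network. As the data passes through layers of width $w$, its short secants deform continuously in $\R^w\setminus 0$. We twist the tangent frames of a domain by the reflections in all lines of $\R^{k+1}$, and show that such a deformation cannot undo the twist when $w\le m+k$.

\paragraph*{Learning Capability} A ReLU network of width $d+1$ can approximate ambient isotopies of $\R^d$, and also the fold $x_1\mapsto x_1^2$, closely enough to preserve injectivity. For $d=m+k$, one fold between two isotopies removes the twist. The two bounds therefore meet.

\subsection{Contributions}

Call a compact smooth $m$-manifold $\Sigma\subset\R^n$ \emph{encodable} if it is diffeomorphic to a domain of $\R^m$. Let $W(\Sigma)$ be the least width of a ReLU network $\R^n\to\R^m$, of any depth, that is injective on $\Sigma$.

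Our main result, Theorem~\ref{thm:exact}, assumes that $k$ is even, $k\le m-2$, $2k<n$ and $m+2\le n\le m+k$. It states that, among encodable manifolds with handles of index at most $k$,
\[
   \max_\Sigma W(\Sigma)=m+k+1 .
\]
The lower bound holds for all continuous monotone activations and all latent dimensions up to $n-3$. It also rules out small uniform reconstruction error, whatever the decoder.

For instance, some encodable $99$-manifold in $\R^{101}$ needs width $150$. Some $60$-manifold in $\R^{101}$ can be encoded into $\R^{60}$ at width $111$, but cannot be encoded even into $\R^{98}$ at width $110$.

Hypersurfaces behave differently (Theorem~\ref{thm:hyper}). Width $n+1$ suffices for an encodable hypersurface whose handles have index below $m/2$. Once index $m/2$ is allowed, the worst case is exactly $(3n-1)/2$ for $n=7,15,31,\dots$

Finally, width $2m+2$ suffices for every encodable manifold (Theorem~\ref{thm:upper}). On this class, the non-encodability theorem of \cite{LLYG} therefore has no depth-independent extension to widths above $2m+1$.

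\subsection{Organization}

Section~\ref{sec:previous} reviews related results. Section~\ref{sec:manifold} sets up the notation and constructs the twisted manifolds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} builds encoders that match them.

\section{Previous Works}
\label{sec:previous}

\paragraph*{Encoding Manifolds} Basri and Jacobs \cite{BJ} constructed small ReLU encoders for monotonic chains of affine pieces. Batson et al.\ \cite{Batson} and Kvalheim and Sontag \cite{KS} studied data that does not embed in the latent space. That obstruction applies to all continuous maps, and it is absent from our examples. Puthawala et al.\ \cite{PLDH} identified knotting as an obstruction for injective flows.

\paragraph*{Minimal Width} Hanin and Sellke \cite{HS} proved that the ReLU width needed to approximate all continuous maps $\R^n\to\R^m$ on compact sets lies between $n+1$ and $n+m$. Further lower bounds are due to Johnson \cite{Johnson}, Park et al.\ \cite{Park}, and Hwang \cite{Hwang}, who also treated $C^1$ approximation using the Borsuk--Ulam theorem \cite{Hwang2}. Chu and Weinkove \cite{CW} connected the problem with immersions of projective spaces. These bounds exhibit one target map that narrow networks cannot approximate. An encoder may choose any latent coordinates, so we must exclude all injective maps at once.

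\paragraph*{Topology of Layers} Olah \cite{Olah} observed that narrow layers act like isotopies. Ren and Lim \cite{RL} use linking numbers to prove that monotone networks of width $n$ cannot make linked subsets of $\R^n$ linearly separable. Lemma~\ref{lem:secant} is a form of the same principle. We know of no earlier encodable manifold in $\R^n$ that was shown to need width above $n+1$. In our examples the excess over $n$ reaches $n/2-O(1)$.

\paragraph*{Tools} The study of embeddings and immersions through odd maps goes back to Haefliger and Hirsch \cite{Haefliger,HH}. The reflection map from a stunted projective space to a Stiefel manifold is classical \cite{James}. Extracting divisibility from an equivariant $K$-theory degree is a standard method, used for example by Furuta \cite{Furuta}. Our upper bound uses Gromov's $h$-principle \cite{EM}, Hanin's computation of convex functions with one spare neuron \cite{Hanin}, and the approximation of flows by deep networks \cite{LLS,Hwang2}.

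\section{Manifold Structure}
\label{sec:manifold}

\subsection{Concepts and Notations}

For $a\le b$ we regard $\R^a$ as the span of the first $a$ coordinate vectors of $\R^b$. We write $V_{d,m}$ for the space of injective linear maps $\R^m\to\R^d$. It is $(d-m-1)$-connected.

\begin{definition}[Monotone Network]
A monotone network is a map
\[
 \varphi=T_{L+1}\circ\sigma_L\circ T_L\circ\cdots\circ\sigma_1\circ T_1,
\]
where $T_i:\R^{w_{i-1}}\to\R^{w_i}$ is affine and $\sigma_i$ applies a continuous nondecreasing function to each coordinate. Its width is $\max\{w_1,\dots,w_L\}$. It is a ReLU network if all these functions are $\max\{0,\cdot\}$.
\end{definition}

\begin{definition}[Encodable Manifold]
A domain is a compact connected smooth $m$-dimensional submanifold with boundary $\Omega\subset\R^m$. For $n>m$, a manifold $\Sigma\subset\R^n$ is encodable if $\Sigma=f(\Omega)$ for a domain $\Omega$ and a smooth embedding $f$. We call $Df:\Omega\to V_{n,m}$ its Gauss map. The encoding width $W(\Sigma)$ is the least width of a ReLU network $\R^n\to\R^m$ that is injective on $\Sigma$.
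\end{definition}

Since $\Sigma$ is compact, such a network is an encoding map in the sense of \cite[Definition 4.11]{LLYG}.

\begin{definition}[Handle Dimension]
The handle dimension of a domain $\Omega$, and of $f(\Omega)$, is the least $k$ such that $\Omega$ can be built from handles of index at most $k$.
\end{definition}

A disk has handle dimension $0$, an annulus has handle dimension $1$, and every domain has handle dimension at most $m-1$.

If the handle dimension is at most $k$, then $\Omega$ is homotopy equivalent to a complex of dimension at most $k$. It also has a Morse function with indices at most $k$ whose top level is the regular level $\partial\Omega$. The downward gradient flow gives embeddings $j_t:\Omega\to\Omega$, $t\ge0$, with $j_0=\mathrm{id}$. The \emph{spine} $Y=\bigcap_tj_t(\Omega)$ is compact, and is the union of the descending manifolds, which have dimension at most $k$. Every neighborhood of $Y$ contains $j_t(\Omega)$ for large $t$.

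\begin{definition}[Collapse]
A class of maps collapses $\Sigma$ if there is $\delta>0$ such that every map in the class takes the same value at two points of $\Sigma$ at distance at least $\delta$.
\end{definition}

In that case $\sup_{x\in\Sigma}|\psi(\varphi(x))-x|\ge\delta/2$ for every $\varphi$ in the class and every decoder $\psi$.

\subsection{Prescribing the Gauss Map}

We use Gromov's theorem in the following form \cite[Section 7.2]{EM}. Let $M$ be a connected noncompact manifold without boundary. Let $\mathcal R\subset J^1(M,\R^d)$ be an open set of $1$-jets that is invariant under local diffeomorphisms of $M$. Then taking the $1$-jet is a weak homotopy equivalence from the space of smooth maps whose jets lie in $\mathcal R$ to the space of continuous sections of $\mathcal R$.

\begin{lemma}\label{lem:flex}
Let $\Omega$ be a domain of handle dimension at most $k$, and let $d\ge m$.
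\begin{enumerate}
\item[(a)] If $d\ge2k+1$, every continuous $\Phi:\Omega\to V_{d,m}$ is homotopic to the differential of a smooth embedding $\Omega\to\R^d$.
\item[(b)] If $d\ge2k+2$ and two smooth embeddings $f_0,f_1:\Omega\to\R^d$ have homotopic differentials, then $f_1=H\circ f_0$, where $H$ is the time-one map of a smooth, compactly supported, time-dependent vector field on $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Gromov's theorem gives an immersion $g$ of $\Int\Omega$ with $Dg\simeq\Phi$. The pairs of distinct points of the spine $Y$ form finitely many manifolds of dimension at most $2k<d$. By transversality, a small perturbation makes $g$ injective on $Y$. An immersion that is injective on a compact set is injective near it. So $g\circ j_T$ is an embedding for large $T$. Its differential is homotopic to $(\Phi\circ j_T)Dj_T$, and hence to $\Phi$ by letting $T$ decrease to $0$.

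(b) Gromov's theorem gives a smooth path of immersions $f_t$ of $\Int\Omega$ joining the two embeddings. Since $2k+1<d$, a perturbation with fixed ends makes every $f_t$ injective on $Y$. The immersion $(t,x)\mapsto(t,f_t(x))$ is then injective near $[0,1]\times Y$. For large $T$ we obtain isotopies from $f_0$ to $f_0\circ j_T$, then to $f_1\circ j_T$, and then to $f_1$. Apply the isotopy extension theorem \cite[Chapter 8]{Hirsch}.
\end{proof}

\subsection{Twisted Domains}

For a line $y$ spanned by a unit vector $e$, let $r_yv=v-2\langle v,e\rangle e$.

\begin{definition}[Reflection Map]
For $k<m\le n$, the reflection map $\rho:\RP^k\to V_{n,m}$ sends a line $y\subset\R^{k+1}\subset\R^m$ to the map $r_y:\R^m\to\R^m\subset\R^n$.
\end{definition}

\begin{lemma}\label{lem:twist}
Suppose $2k<n$ and $m+2\le n\le m+k$, and put $c=n-m$. There are a simply connected domain $\Omega\subset\R^m$ of handle dimension at most $k$, a smooth embedding $f:\Omega\to\R^n$, and a continuous map $q:\RP^k\to\Int\Omega$, such that $q$ is constant on $\RP^{c-1}$ and $Df\circ q\simeq\rho$.
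\end{lemma}

\begin{proof}
The hypotheses give $2\le c\le k<m$ and $m-1\ge 2(k-c)+c$. Let $Q=\RP^k/\RP^{c-1}$. It has no $1$-cells, so it is simply connected.

We first build a domain homotopy equivalent to $Q$. Remove a standard open tubular neighborhood of $\RP^{c-1}$ from $\RP^k$. What remains is the disk bundle $E$ of a rank $c$ vector bundle over $\RP^{k-c}$, and $E/\partial E\simeq Q$. Embed $\RP^{k-c}$ in $\Sp^{m-1}$ by general position. Its normal bundle has rank at least $c+(k-c)$. By the connectivity of Stiefel manifolds, it contains any given rank $c$ bundle over this $(k-c)$-dimensional base. Hence $E$ embeds smoothly in $\Sp^{m-1}$.

Push the interior of $E$ radially out of the unit ball, so that $E$ meets the sphere transversally in $\partial E$. Let $\Omega$ be the union of the ball and a closed tubular neighborhood of $E$, with corners rounded. Then $\Omega\simeq E/\partial E\simeq Q$. A handle decomposition of the $k$-manifold $E$ relative to its boundary thickens to one of $\Omega$ relative to the ball. So $\Omega$ has handle dimension at most $k$.

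Next choose a linear isometry $J:\R^{k+1}\to\R^n$ that takes $\R^c$ onto $(\R^m)^\perp$. The map $y\mapsto r_{Jy}|_{\R^m}$ is constant on $\RP^{c-1}$, so it descends to $\bar\rho:Q\to V_{n,m}$. On $\RP^k$ it is homotopic to $\rho$, because $J$ can be joined to the standard inclusion through linear isometries.

Let $q$ be the quotient map to $Q$ followed by a homotopy equivalence $Q\to\Int\Omega$. Let $\Phi$ be a homotopy inverse $\Omega\to Q$ followed by $\bar\rho$. Then $\Phi\circ q\simeq\rho$, and Lemma~\ref{lem:flex}(a) gives an embedding $f$ with $Df\simeq\Phi$.
\end{proof}

\section{Learning Difficulty}
\label{sec:lower}

\subsection{Main Ideas}

Two questions have to be answered:
\begin{enumerate}
\item What does a network of width $w$ preserve, however deep it is?
\item How large must $w$ be before the reflection twist can disappear?
\end{enumerate}
For the first question, the answer is the homotopy class of the secant map in $\R^w\setminus0$, up to a reflection. For the second, we attach to the short secants a degree in the $K$-theory of $\RP^k$. The twist gives this degree a torsion part of order $2^{k/2}$, and each pair of additional dimensions multiplies it by two. The twist therefore stays visible through $k$ additional dimensions.

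\subsection{Secant Maps}

A map $A$ from a space with an involution to $\R^w\setminus0$ is \emph{odd} if the involution changes $A$ to $-A$. An \emph{odd homotopy} is a homotopy through such maps. On pairs of points the involution is the exchange. On $B\times\Sp^{m-1}$ it is $(y,v)\mapsto(y,-v)$.

\begin{lemma}\label{lem:secant}
Let $Z\subset\R^n\times\R^n$ be compact and invariant under exchange. Let $\varphi:\R^n\to\R^\ell$ be a monotone network of width at most $w$, where $w\ge\max\{n,\ell\}$. Suppose $\varphi(x)\ne\varphi(x')$ for all $(x,x')\in Z$. Then the map $(x,x')\mapsto x-x'$ on $Z$ is oddly homotopic in $\R^w\setminus0$ to a map into $\R^\ell\setminus0$.
\end{lemma}

\begin{proof}
At each stage of the network, let $\Delta(x,x')\in\R^w$ be the difference of the states reached from $x$ and $x'$, padded with zeros. It is odd. It does not vanish on $Z$, because the outputs differ. Let $R=\operatorname{diag}(-1,1,\dots,1)$.

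An affine step replaces $\Delta$ by $M\Delta$ for a $w\times w$ matrix $M$. Since $Z$ is compact, the straight homotopy from $M\Delta$ to $M'\Delta$ avoids zero when $M'$ is close enough to $M$. Choose $M'$ invertible and join it in $GL_w(\R)$ to the identity or to $R$. Thus $M\Delta$ is oddly homotopic to $\Delta$ or to $R\Delta$.

An activation step replaces $\Delta$ by $\Delta'$. By monotonicity, each nonzero coordinate of $\Delta'$ has the sign of the same coordinate of $\Delta$. So the straight homotopy between them avoids zero.

The input difference is therefore oddly homotopic to the output difference or to its image under $R$. Both take values in $\R^\ell$.
\end{proof}

\subsection{Equivariant Degree}

Let $G=\{\pm1\}$ act on Euclidean spaces by scalars, and let $\chi$ be its sign character. We use two standard facts about complex $K$-theory.

First, let $\xi$ be the complexified tautological line bundle on $\RP^a$. Then $\widetilde K(\RP^a)$ is cyclic of order $2^{\lfloor a/2\rfloor}$, generated by $\xi-1$ \cite[Section 7]{Adams}.

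Second, let $B$ be a finite complex with trivial action and let $p$ be even. Then $K_G(B)=K(B)\oplus K(B)\chi$, and the compactly supported group $K_G(B\times\R^p)$ is a free $K_G(B)$-module on the Thom class $U_p$ \cite[Sections 2 and 3]{Segal}. This class is represented by Clifford multiplication $\mu(v):S^+\to S^-$. Here $S^\pm$ are the even and odd parts of $\Lambda^*\mathbb C^{p/2}$, on which $G$ acts by parity. The operator $\mu(v)=(v\wedge\cdot)+(v\wedge\cdot)^*$ is real linear in $v$ and satisfies $\mu(v)^2=|v|^2$. The restriction of $U_{p+2b}$ to $\R^p$ is $(1-\chi)^bU_p$.

\begin{definition}[Equivariant Degree]
Let $p,p'$ be even and let $A:B\times\Sp^{p-1}\to\R^{p'}\setminus0$ be odd. Extend it homogeneously to a proper $G$-map $B\times\R^p\to\R^{p'}$. Its degree $\gamma(A)=\alpha+\beta\chi\in K_G(B)$ is defined by $A^*U_{p'}=\gamma(A)U_p$. We put $\kappa(A)=\alpha-\beta\in K(B)$.
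\end{definition}

The degree is natural in $B$ and invariant under odd homotopy. Since $\chi^2=1$, the same map regarded as a map into $\R^{p'+2b}$, $b\ge1$, has degree
\begin{equation}\label{eq:stable}
  (1-\chi)^b\gamma(A)=2^{b-1}\kappa(A)\,(1-\chi).
\end{equation}

\begin{lemma}\label{lem:degree}
Let $k=2j<m$ and $0\le i<j$. Let $A:\RP^k\times\Sp^{m-1}\to\R^{m+2i}\setminus0$ be odd, and suppose that $A(y,\cdot)$ is the same map for all $y\in\RP^{2i+1}$. Then $A$ is not oddly homotopic in $\R^{m+k}\setminus0$ to $A_0(y,v)=r_yv$.
\end{lemma}

\begin{proof}
We may assume that $m$ is even. Otherwise, take the product of $\mathrm{id}_\R$ with the homogeneous extension of every map and homotopy. This raises $m$ by one, and $A_0$ remains the family of reflections in the lines of a $(k+1)$-dimensional subspace.

\emph{The degree of $A_0$.} Regard $A_0$ as a map into $\R^m$. For $e\in y$, the Clifford relations give
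\[
  \mu(r_yv)\,\mu(e)=-\mu(e)\,\mu(v).
\]
The rule $e\otimes s\mapsto\mu(e)s$ reverses parity, so it defines equivariant bundle isomorphisms $\xi\otimes\chi\otimes S^\mp\to S^\pm$ over $\RP^k$. They identify $\mu(r_yv):S^+\to S^-$ with the product of $\xi\chi$ and $-\mu(v):S^-\to S^+$. For $v\ne0$, the last map is the inverse of $\mu(v):S^+\to S^-$ times the scalar $-|v|^2$, so it represents $-U_m$. Hence
\[
  \gamma(A_0)=-\xi\chi,\qquad \kappa(A_0)=\xi .
\]

\emph{The degree of $A$.} Regard $A$ as a map into $\R^{m+2i}$, and write $\kappa(A)=a_0+a_1(\xi-1)$ with integers $a_0,a_1$. We claim that
\begin{equation}\label{eq:divisible}
  a_1\equiv0\pmod{2^{i+1}} .
\end{equation}
Over $\RP^{2i+2}$, the map $A$ is pulled back from an odd map $\bar A$ over $\RP^{2i+2}/\RP^{2i+1}=\Sp^{2i+2}$. Write $\gamma(\bar A)=\alpha+\beta\chi$. Forgetting the action gives $\bar A^*U_{m+2i}=(\alpha+\beta)U_m$.

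The Chern character of the nonequivariant class $U_p$ generates $H^p_c(\R^p;\mathbb Q)$. So the Chern character of $\alpha+\beta$ is concentrated in degree $2i$. Its component in degree $2i+2$ vanishes, and therefore $\alpha+\beta$ has zero reduced part in $\widetilde K(\Sp^{2i+2})=\Z$. It follows that the reduced part of $\kappa(\bar A)=(\alpha+\beta)-2\beta$ is divisible by two.

The image of $\widetilde K(\Sp^{2i+2})$ in $\widetilde K(\RP^{2i+2})$ lies in the kernel of the surjective restriction
\[
   \widetilde K(\RP^{2i+2})=\Z/2^{i+1}\longrightarrow\widetilde K(\RP^{2i+1})=\Z/2^{i}.
\]
This kernel has order two. Thus $a_1(\xi-1)$ vanishes on $\RP^{2i+2}$, which proves \eqref{eq:divisible}.

\emph{Comparison.} Suppose that $A$ and $A_0$ are oddly homotopic in $\R^{m+2j}\setminus0$. By \eqref{eq:stable},
\[
   2^{j-1}\xi=2^{j-i-1}\kappa(A)\quad\text{in }K(\RP^{2j}).
\]
Compare reduced parts in $\Z/2^j$. The left side gives $2^{j-1}\ne0$. The right side gives $2^{j-i-1}a_1$, which is zero by \eqref{eq:divisible}. This is a contradiction.
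\end{proof}

\subsection{Lower Bounds on the Width}

\begin{theorem}\label{thm:lower}
Let $k$ be even, $2k<n$ and $m+2\le n\le m+k$. There is a simply connected encodable $m$-manifold $\Sigma\subset\R^n$ of handle dimension at most $k$ that is collapsed by the monotone networks $\R^n\to\R^\ell$ of width at most $m+k$, for every
\[
   \ell\le m+2\left\lfloor\frac{n-m}{2}\right\rfloor-2 .
\]
This range contains $\ell=m$ and every $\ell\le n-3$.
\end{theorem}

\begin{proof}
Take $\Omega$, $f$, $q$ and $c=n-m$ from Lemma~\ref{lem:twist}, and let $\Sigma=f(\Omega)$. Put $i=\lfloor c/2\rfloor-1$, so that $2\le2i+2\le c\le k$. After padding the output with zeros we may assume $\ell=m+2i$.

For small $\varepsilon>0$, consider the pairs
\[
  z(y,v)=\bigl(f(q(y)+\varepsilon v),\,f(q(y)-\varepsilon v)\bigr),\qquad (y,v)\in\RP^k\times\Sp^{m-1}.
\]
The difference of the two entries is $2\varepsilon\,Df(q(y))v+o(\varepsilon)$, uniformly in $(y,v)$. Fix $\varepsilon$ so small that the straight homotopy to $2\varepsilon\,Df(q(y))v$ avoids zero. Since $Df\circ q\simeq\rho$, this difference is oddly homotopic to $r_yv$ in $\R^n\setminus0$.

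The image $Z$ of $z$ is compact and misses the diagonal. So the entries of its pairs are at distance at least some $\delta>0$.

Suppose that a monotone network of width at most $m+k$ separates every pair in $Z$. Lemma~\ref{lem:secant} deforms the difference map of $Z$, oddly in $\R^{m+k}\setminus0$, to a map $\Psi:Z\to\R^{m+2i}\setminus0$. Then $A=\Psi\circ z$ is oddly homotopic to $r_yv$ in $\R^{m+k}\setminus0$. Also $A(y,\cdot)$ does not depend on $y\in\RP^{2i+1}$, since $q$ is constant on $\RP^{c-1}$. This contradicts Lemma~\ref{lem:degree}.
\end{proof}

In codimension one the twist does not descend to a simply connected quotient of $\RP^k$. There we use long secants as well as short ones.

\begin{theorem}\label{thm:lowerhyper}
Let $k=2^a-1$ with $a\ge1$, and let $m=2k$. There is an encodable hypersurface $\Sigma\subset\R^{m+1}$ of handle dimension at most $k$ that is collapsed by the monotone networks $\R^{m+1}\to\R^m$ of width at most $3k$.
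\end{theorem}

\begin{proof}
Embed $P=\RP^k$ in $\R^{2k}$ by Whitney's theorem \cite{Whitney}. Let $\Omega$ be a closed tubular neighborhood, with projection $\pi:\Omega\to P$. It has handle dimension at most $k$. Lemma~\ref{lem:flex}(a) gives an embedding $f:\Omega\to\R^{m+1}$ with $Df\simeq\rho\circ\pi$. Put $\Sigma=f(\Omega)$. Homology and cohomology below have coefficients in $\Z/2$.

\emph{Difference classes.} Let $Z$ be a compact metric space with a free involution. Let $\lambda$ be the associated real line bundle over $Z/G$, and let $u=w_1(\lambda)$. For odd maps $A,A':Z\to\R^p\setminus0$, the expression $(1-t)A+tA'$ is a section of $\lambda^{\oplus p}$ over $(Z/G)\times[0,1]$ that does not vanish at the ends. Its relative Euler class is an element
\[
   d_p(A,A')\in H^{p-1}(Z/G).
\]
This class is natural in $Z$ and depends only on the odd homotopy classes of $A$ and $A'$. By the product formula for Euler classes, enlarging the target gives $d_{p+b}(A,A')=u^b\,d_p(A,A')$.

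\emph{A cycle that bounds.} Let $X$ be the space of ordered pairs of distinct points of $\Omega$, and let $X_\eta\subset X$ consist of the pairs at distance at least $\eta$. For small $\varepsilon$, define
\[
  \iota:B=P\times\RP^{m-1}\to X/G,\qquad \iota(y,[v])=\{y+\varepsilon v,\,y-\varepsilon v\},
\]
where $|v|=1$. We claim that $\iota_*(u^k\cap[B])=0$.

Let $\nu$ be the normal bundle of $P$ in $\R^m$. The total Stiefel--Whitney class of $TP$ is $(1+x)^{2^a}=1$, where $x$ generates $H^1(P)$. Hence $w(\nu)=1$. The projectivized tangent bundle $\mathbb P(TP)\subset B$ is the transverse zero set of the section of $\operatorname{Hom}(\lambda,\nu)$ given by orthogonal projection. It is therefore dual to $\sum_iw_i(\nu)u^{k-i}=u^k$.

On $\mathbb P(TP)$, the map $\iota$ is homotopic to $(y,[v])\mapsto\{\exp_y(\varepsilon v),\exp_y(-\varepsilon v)\}$, where $\exp$ is the exponential map of $P$. Remove from $P\times P$ the open tube about the diagonal bounded by these pairs, and divide by $G$. The result is a compact manifold in $X/G$ whose boundary is the cycle just described. This proves the claim.

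Since chains have compact support, we can fix $0<\eta\le2\varepsilon$ such that $\iota_*(u^k\cap[B])=0$ in $H_{m-1}(X_\eta/G)$.

\emph{Two evaluations.} On $X_\eta$ let $I(x,x')=x-x'$ and $\Delta(x,x')=f(x)-f(x')$. Suppose that a monotone network $\R^{m+1}\to\R^m$ of width at most $3k=m+k$ separates all pairs in the compact set $(f\times f)(X_\eta)$. By Lemma~\ref{lem:secant}, $\Delta$ is oddly homotopic in $\R^{3k}\setminus0$ to a map $\Psi$ into $\R^m\setminus0$. Therefore
\[
  \langle\iota^*d_{3k}(I,\Delta),[B]\rangle=\langle d_m(I,\Psi),\iota_*(u^k\cap[B])\rangle=0 .
\]

On the other hand, on $P\times\Sp^{m-1}$ the maps $I$ and $\Delta$ are oddly homotopic to $v$ and $r_yv$, for small $\varepsilon$. So $\iota^*d_{3k}(I,\Delta)=u^k\,d_m(v,r_yv)$. If $e$ is a unit vector in the line $y$, then
\[
   (1-t)v+t\,r_yv=v-2t\langle v,e\rangle e .
\]
This vanishes exactly when $t=1/2$ and $[v]=y$. The zeros are transverse, since varying $v$ gives $e^\perp$ and varying $t$ gives $e$. Thus $d_m(v,r_yv)$ is dual to the copy $\{(y,y)\}$ of $\RP^k$ in $B$, on which $u^k$ evaluates to $1$. This is a contradiction.

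Every such network therefore identifies a pair in $(f\times f)(X_\eta)$. This compact set misses the diagonal, so these networks collapse $\Sigma$.
\end{proof}

\section{Learning Capability}
\label{sec:upper}

\subsection{One Spare Neuron}

Uniform approximation does not preserve injectivity, so we approximate in the Lipschitz norm.

\begin{definition}[Realizable Map]
A smooth map $H:\R^d\to\R^d$ is realizable if, for every closed ball and every $\varepsilon>0$, there is a ReLU network $\varphi$ of width at most $d+1$ such that $\varphi-H$ has supremum norm and Lipschitz constant less than $\varepsilon$ on that ball.
\end{definition}

\begin{lemma}\label{lem:realize}
Compositions of realizable maps are realizable. The fold $F(x)=(x_1^2,x_2,\dots,x_d)$ is realizable, and so is the time-one map of every smooth, compactly supported, time-dependent vector field.
\end{lemma}

\begin{proof}
Composing networks does not increase the width. If $\varphi,\varphi'$ approximate $H,H'$ on suitable balls, write
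\[
 \varphi\circ\varphi'-H\circ H'=(\varphi-H)\circ\varphi'+(H\circ\varphi'-H\circ H').
\]
Both terms are uniformly small, and the first has a small Lipschitz constant. So does the second, because its derivative $DH(\varphi')D\varphi'-DH(H')DH'$ is small almost everywhere. This proves the first statement. It is also clear that smooth limits of realizable maps, in $C^1$ on compact sets, are realizable.

Next let $h:\R^d\to\R$ be smooth and convex, and let $a\in\R^d$. We show that the \emph{block} $x\mapsto x+h(x)a$ is realizable. Let $l_1,\dots,l_N$ be the tangent affine functions of $h$ at an $\eta$-net of the given ball. If $l_s$ attains their maximum at $x$, then $0\le h(x)-l_s(x)=O(\eta^2)$. For a unit vector $v$, the inequality $l_s(x+\eta v)\le h(x+\eta v)$ gives
\[
  \eta\,\langle\nabla l_s-\nabla h(x),v\rangle\le O(\eta^2).
\]
So $\max_sl_s-h$ has Lipschitz constant $O(\eta)$ on the ball.

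A network carries $x$ in $d$ neurons, shifted so that they stay active on the ball. The remaining neuron computes the maximum by the updates $z\leftarrow\max\{0,z-l_s(x)\}+l_s(x)$. The output is $x+za$. Thus blocks are realizable. The fold is the block with $h=x_1^2-x_1$ and $a=e_1$.

Finally, let $V_t$ be a vector field as in the statement. For a large constant $C$, all the functions $V_t^i+C|x|^2$ are convex, and
\[
  V_t=\sum_{i=1}^d\bigl(V_t^i+C|x|^2\bigr)e_i+\sum_{i=1}^dC|x|^2(-e_i).
\]
Multiply each of these $2d$ terms by a step size $\tau$ and compose the corresponding blocks. The result is $x+\tau V_t(x)+O(\tau^2)$, where the error is measured in $C^1$ on any fixed ball and is uniform in $t$. This is a consistent one-step scheme for the flow together with its variational equation. By the discrete Gronwall inequality, the composition of $1/\tau$ steps converges to the time-one map in $C^1$ on compact sets.
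\end{proof}

\begin{lemma}\label{lem:encoder}
Let $\Omega$ be a domain, $f:\Omega\to\R^d$ a smooth embedding, and $H$ a realizable map. If $H\circ f$ is a smooth embedding with image in $\R^m$, then some ReLU network $\R^d\to\R^m$ of width at most $d+1$ is injective on $f(\Omega)$.
\end{lemma}

\begin{proof}
Smooth embeddings of a domain are bi-Lipschitz. Hence $|H(x)-H(x')|\ge b|x-x'|$ on $f(\Omega)$ for some $b>0$. Approximate $H$ with Lipschitz error less than $b$ on a ball containing $f(\Omega)$, and keep the first $m$ outputs.
\end{proof}

\subsection{Learnable Condition}

\begin{theorem}\label{thm:upper}
An encodable $m$-manifold $\Sigma\subset\R^n$ of handle dimension at most $k$ satisfies
\[
  W(\Sigma)\le1+\max\bigl\{\min\{n,2m+1\},\ m+k,\ 2k+2\bigr\}.
\]
In particular, every encodable $m$-manifold has $W(\Sigma)\le2m+2$.
\end{theorem}

\begin{proof}
Let $d$ be the maximum in the statement and put $c=d-m$. Then $c\ge\max\{k,1\}$. If $n>2m+1$, a generic linear map to $\R^{2m+1}$ embeds $\Sigma$ smoothly, and it can be absorbed in the first layer. So we may assume that $\Sigma=f(\Omega)$ for an embedding $f:\Omega\to\R^d$.

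Forgetting the first column gives a fibration $V_{d,m}\to V_{d,m-1}$. Its base is $c$-connected and its fiber is homotopy equivalent to $\Sp^c$. Since $k\le c$, the Gauss map $Df$ deforms into a fiber. It is therefore homotopic to a matrix with columns
\[
   \Phi=(z,e_{c+2},\dots,e_d),\qquad z:\Omega\to\Sp^c\subset\R^{c+1}.
\]
Let $F$ be the fold, and put $p(x)=\frac12z_1(x)e_1$. Then
\[
   DF(p(x))\,\Phi(x)=(\hat z(x),e_{c+2},\dots,e_d),\qquad \hat z=(z_1^2,z_2,\dots,z_{c+1}).
\]
The vector $\hat z$ never vanishes, and its first coordinate is nonnegative. So this matrix is injective, and the straight homotopy from $\hat z$ to $e_1$ deforms it to a constant in $V_{d,m}$.

We now realize this by an actual map. Consider the set of $1$-jets on $\Int\Omega$
\[
  \mathcal R=\{(x,p,M): DF(p)M\text{ is injective}\}.
\]
It is open and invariant under local diffeomorphisms of the source, and $(p,\Phi)$ is a section of it. Gromov's theorem gives a smooth map $g$ whose jet is homotopic to this section within $\mathcal R$. Thus $g$ and $F\circ g$ are immersions, $Dg\simeq Df$, and $D(F\circ g)$ is null-homotopic.

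The equality $F(s)=F(s')$ means that $s'=s$ or $s'=Rs$, where $R$ changes the sign of the first coordinate. Each of these conditions has codimension $d>2k$. By transversality, a small perturbation of $g$ makes $F\circ g$ injective on the spine. Replace $g$ by $g\circ j_T$ for large $T$, as in Lemma~\ref{lem:flex}(a). Now $g$ and $F\circ g$ are embeddings of $\Omega$, and their differentials lie in the same homotopy classes as before.

Since $d\ge2k+2$ and $V_{d,m}$ is connected, Lemma~\ref{lem:flex}(b) applies twice. It gives time-one maps $H_1,H_2$ such that $H_1\circ f=g$ and $H_2\circ F\circ g$ is the inclusion $\Omega\subset\R^m\subset\R^d$. The map $H_2\circ F\circ H_1$ is realizable by Lemma~\ref{lem:realize}, and Lemma~\ref{lem:encoder} completes the proof.
\end{proof}

\subsection{Exact Width}

\begin{theorem}[Encoding Width]\label{thm:exact}
Let $k$ be even, $k\le m-2$, $2k<n$ and $m+2\le n\le m+k$. The maximum of $W(\Sigma)$ over encodable $m$-manifolds $\Sigma\subset\R^n$ of handle dimension at most $k$ is $m+k+1$. It is attained by a simply connected manifold that is collapsed by the monotone networks of width at most $m+k$ and output dimension at most $\max\{m,n-3\}$.
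\end{theorem}

\begin{proof}
Here $n\le m+k$ and $2k+2\le m+k$, so Theorem~\ref{thm:upper} gives $W(\Sigma)\le m+k+1$. Theorem~\ref{thm:lower} provides the example.
\end{proof}

\begin{corollary}\label{cor:all}
For $m+2\le n\le2m-4$, the maximum of $W(\Sigma)$ over all encodable $m$-manifolds in $\R^n$ lies between $m+n/2-1$ and $2m+1$.
\end{corollary}

\begin{proof}
Let $k$ be the largest even number below $n/2$. Then $n/2-2\le k\le m-2$ and $n\le m+k$, so Theorem~\ref{thm:exact} gives the lower bound. Theorem~\ref{thm:upper} with $k=m-1$ gives the upper bound.
\end{proof}

\begin{theorem}[Hypersurfaces]\label{thm:hyper}
Let $n=m+1$.
\begin{enumerate}
\item[(a)] Every encodable hypersurface of handle dimension less than $m/2$ has $W(\Sigma)\le n+1$.
\item[(b)] If $n+1\ge8$ is a power of two, the maximum of $W(\Sigma)$ over encodable hypersurfaces of handle dimension at most $m/2$ is $(3n-1)/2$.
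\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\Sigma=f(\Omega)$ have handle dimension $k<m/2$. The oriented unit normal defines a fibration $V_{m+1,m}\to\Sp^m$. Since $k<m$, the Gauss map deforms into the fiber over $e_{m+1}$, which lies in $V_{m,m}$. As $m\ge2k+1$, Lemma~\ref{lem:flex}(a) gives an embedding $g:\Omega\to\R^m$ with $Dg\simeq Df$ in $V_{m+1,m}$. As $n\ge2k+2$, Lemma~\ref{lem:flex}(b) gives a time-one map $H$ of $\R^n$ with $H\circ f=g$. Apply Lemmas~\ref{lem:realize} and~\ref{lem:encoder}.

(b) Put $k=m/2$, so that $k=2^a-1\ge3$. Theorem~\ref{thm:upper} gives $W(\Sigma)\le3k+1=(3n-1)/2$, and Theorem~\ref{thm:lowerhyper} shows that this value is attained.
\end{proof}

\section{Conclusion}

The number of linear pieces measures one limit on an encoder, and depth overcomes it. The homotopy class of the Gauss map imposes a second limit, which depth does not overcome. In the range of Theorem~\ref{thm:exact}, the worst-case width is exactly the intrinsic dimension plus the handle dimension plus one. At any smaller width, our example cannot lose even three of its ambient dimensions.

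The results concern feedforward networks and uniform reconstruction error. They do not cover skip connections or mean squared error, and they do not bound the depth of the optimal encoders. When the handle dimension is unrestricted, the gap in Corollary~\ref{cor:all} remains open.

\end{document}
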